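# Between 1/2 and 1 − 1/e: Approximability of Adaptive Bipartite Influence Maximization with Linear Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees given by the adaptive submodularity ratio (Fujii & Sakaue, 2019) can be improved for bipartite influence maximization in the linear threshold model. The non-adaptive problem is solved by sorting, and the best known guarantee for the adaptive problem tends to $1/2$ as the budget grows. We prove that, under the Small-Set Expansion Hypothesis, it is hard to achieve ratio $0.632<1-1/e$. The guarantee of adaptive submodular problems is thus out of reach, although the objective is linear. We also show that the greedy policy has worst-case ratio exactly $1/2$, and we give a polynomial-time policy that beats $1/2$ by a constant. Its ratio is $0.53$ when individual customers have small weight. If, in addition, each advertisement either targets one customer or spreads thinly over many, the optimal ratio is $1-1/e$ in the limit.

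## 1. Introduction

Adaptive submodularity (Golovin & Krause, 2011) gives the greedy policy a $(1-1/e)$-approximation guarantee for many sequential decision problems. One of them is adaptive influence maximization in the independent cascade model, where this ratio is optimal even on bipartite graphs (Feige, 1998).

The other standard diffusion model, the linear threshold model (Kempe et al., 2003), lacks adaptive submodularity. If an advertisement fails to influence a customer, the remaining advertisements become more likely to succeed. Fujii and Sakaue (2019) introduced the *adaptive submodularity ratio* to handle such problems. For bipartite graphs and budget $k$, they showed that the greedy policy achieves $1-\exp(-\frac{k+1}{2k})$, and that the best non-adaptive policy achieves $\frac{k+1}{2k}$.

Their bound on the adaptive submodularity ratio is tight, but this does not limit what other policies can do. Nor does the usual source of hardness apply: the objective is linear, so it contains no maximum coverage problem. Any hardness must come from the use of feedback. We ask whether an efficient policy can always profit from feedback when it is worth a factor of two, and whether it can recover $1-1/e$.

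**Table 1.** Approximation ratios on bipartite graphs, in the worst case over $k$. "Small weights" means $w_{\max}/\mathrm{OPT}\to0$. Earlier results are marked with †. Our hardness results assume the Small-Set Expansion Hypothesis.

| Problem | Adaptive greedy (tight) | Polynomial time | Hard to exceed |
|---|---|---|---|
| Linear threshold | $1/2$ | $1/2+c_0$ | $0.632$ |
| with small weights | $1/2$ | $0.532$ | $0.632$ |
| and $\theta$-separated, $\theta\to0$ | $1/2$ | $1-1/e$ | $1-1/e$ |
| Independent cascade | $1-1/e$ † | $1-1/e$ † | $1-1/e$ † |

**Our Contribution.** Table 1 summarizes the results.

- Our main result is that ratio $0.632$ is hard to achieve. Since $1-1/e=0.63212\ldots$, the linear threshold model is strictly harder than the independent cascade model. In the non-adaptive setting the order is the reverse.
- We determine the worst-case ratio of the greedy policy. It is $1/2$, where the previous guarantee was $1-e^{-1/2}\approx0.393$.
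- We give a polynomial-time policy whose ratio exceeds $1/2$ by an absolute constant $c_0>0$.
- We give matching bounds of $1-1/e$ for separated instances with small weights.

The exact ratio for general instances remains open. We place it strictly between $1/2$ and $1-1/e$, and the upper end is conditional.

**Organization.** Section 2 gives definitions, and Section 3 treats the greedy policy. Section 4 presents the hardness results, and Section 5 the new policies. Section 6 reviews related work. Deferred proofs are in the appendices.

## 2. Preliminaries

**Bipartite Linear Threshold Model.** Let $V$ be a set of advertisements (ads) and $U$ a set of customers. Customer $u$ has weight $w_u\ge0$ and edge probabilities $b_{uv}\ge0$ with $\sum_v b_{uv}\le1$. Independently for each $u$, we draw $X_u\in V\cup\{\bot\}$ with $\Pr(X_u=v)=b_{uv}$. Selecting ad $v$ *activates* the customers with $X_u=v$ and reveals who they are. Only ads can be selected.

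Write $c_{uv}=w_ub_{uv}$, $c_v=\sum_uc_{uv}$ and $w_{\max}=\max_uw_u$. For $S\subseteq V$, let $c(S)=\sum_{v\in S}c_v$, and call $b_u(S)=\sum_{v\in S}b_{uv}$ the *mass* of $S$ for $u$.

**Policies and Adaptivity Gaps.** A policy in $\Pi_k$ adaptively selects a set $O$ of at most $k$ ads. Its value $f_{\rm avg}$ is the expected activated weight, and $\mathrm{OPT}$ is the largest such value. The best non-adaptive value $N$ is the sum of the $k$ largest $c_v$. The adaptivity gap is $\mathsf{GAP}_k=N/\mathrm{OPT}$. Fujii and Sakaue (2019, Proposition 3) proved that $\mathsf{GAP}_k\ge\frac{k+1}{2k}$.

To *sweep* a list of ads for $u$ is to select them in order until $u$ is activated or the list ends.

**Inactive Paths.** We use a decomposition due to Fujii and Sakaue. Fix a deterministic policy, which we let stop on impossible histories. Let $P_u$ be the sequence it selects when $X_u$ is replaced by $\bot$. This sequence depends only on $X_{-u}=(X_{u'})_{u'\ne u}$.

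Put $S_u=b_u(P_u)$. Let $s_{uv}$ be the mass preceding $v$ on $P_u$, with $s_{uv}=S_u$ if $v\notin P_u$. The policy follows $P_u$ until $u$ is activated. So, given $X_{-u}$, it activates $u$ with probability $S_u$, and it selects $v\in P_u$ while $u$ is inactive with probability $1-s_{uv}$. In particular,

$$\mathbb E[b_u(O)\mid X_{-u}]\ \ge\ \sum_{v\in P_u}b_{uv}(1-s_{uv})\ \ge\ S_u-S_u^2/2. \tag{1}$$

**Small-Set Expansion.** Let $W$ be the random-walk matrix of a $d$-regular graph on $[n]$, and let $W(Y,Z)=\sum_{y\in Y,z\in Z}W(y,z)$. Put $n_0=\delta n$. The problem $\mathrm{SSE}(\eta,\delta)$ asks us to distinguish two cases.

- YES: some set $Z$ of size $n_0$ has $W(Z,Z)\ge(1-\eta)n_0$.
- NO: every set $Z$ of size $n_0$ has $W(Z,Z)\le\eta n_0$.

The *Small-Set Expansion Hypothesis* (SSEH) states that for every $\eta>0$ this problem is NP-hard for some $\delta\in(0,1/2]$ (Raghavendra & Steurer, 2010).

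**Efron–Stein Inequality.** Let $F$ be a function of independent variables, and let $F_i$ be any function of all but the $i$th variable. Then $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F_i)^2$ (Boucheron et al., 2013, Theorem 3.1).

## 3. Adaptive Greedy Algorithm

The adaptive greedy algorithm repeatedly selects an ad with the largest expected marginal gain given the observations.

**Theorem 1.** *The adaptive greedy algorithm has value at least $N\ge\frac{k+1}{2k}\mathrm{OPT}$.*

*Proof.* For observations $\psi$, let $N_j(\psi)$ be the sum of the $j$ largest expected gains of unselected ads. The realized gain of an ad does not depend on which other ads are selected. Its expected gain is therefore a martingale until it is selected.

Greedy takes the best of the $j$ ads counted in $N_j(\psi)$, and the other $j-1$ remain available. If $\psi'$ denotes the new observations, the expected gain of this step plus $\mathbb E N_{j-1}(\psi')$ is thus at least $N_j(\psi)$. Induction on $j$ proves the claim. ∎

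The next example shows that the limit $1/2$ is tight.

**Example 1.** For each $j\in[k]$, take a customer $u_j$ of weight $j$, with $X_{u_j}$ uniform over $j$ ads of its own. Add $k$ ads, each of which surely activates a separate customer of weight $1+\epsilon$. Greedy selects these $k$ ads and obtains $(1+\epsilon)k$.

Consider the policy that starts a sweep of the ads of $u_j$ when $j$ steps remain, and repeats this rule after each sweep. Its value satisfies $R_k=k+\frac1k\sum_{j=0}^{k-1}R_j$. Hence $R_k=2k-H_k$, where $H_k$ is the harmonic number, and the ratio of greedy tends to $1/2$.

For small weights, replace $u_1,\dots,u_k$ by $k$ copies of one $u_j$. As $k\to\infty$, successive sweeps earn $2j/(j+1)$ per step, which gives the same limit.

## 4. Hardness of Approximation

We show that it is hard even to tell whether feedback has any noticeable value.

**Theorem 2.** *Assume SSEH. For every $\epsilon>0$, it is NP-hard to distinguish instances with $\mathsf{GAP}_k\ge1-\epsilon$ from instances with $\mathsf{GAP}_k\le0.63198$. This holds even if all weights are $1$ and $\mathrm{OPT}\ge1/\epsilon$.*

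**Corollary 1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No polynomial-time policy, randomized or not, achieves ratio $0.632$.*

*Proof.* Such a policy would have value at most $N/(1-\epsilon)$ in the first case of Theorem 2, and at least $1.00003N$ in the second. Take $\epsilon=10^{-5}$. We can compute $N$ and estimate the policy's value by simulation, which distinguishes the cases. ∎

### 4.1 Bound for General Instances

We describe the reduction here. The full proof is in Appendix A.

Let $D$ be a large constant and $\eta=D^{-10}$. Set

$$\alpha=0.365,\qquad m=0.02,\qquad T=1-\alpha-m,\qquad 1/\beta=600(D-1)d^D.$$

Given an instance of $\mathrm{SSE}(\eta,\delta)$, take $U=[n]\times[D]$ with unit weights. A *$j$-tuple* consists of a center $z\in[n]$, a set $J\subseteq[D]$ of size $j$, and an edge $zy_i$ for each $i\in J$. Its customers are $(y_i,i)$ for $i\in J$. Each ad $v$ has one probability $b_v$ for all its customers, and there are three kinds of ads.

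- **Private ads.** Each customer has its own ads with probabilities $\beta,\beta(1-\beta),\beta(1-\beta)^2,\dots$, continued as long as their total mass is at most $T$.
- **Pair ads.** Each $2$-tuple has $44d^{D-2}$ ads with $b_v=3\beta/11$. Their total mass for each customer is $m$.
- **Broad ads.** Each $D$-tuple has $219(D+5)(D-1)$ ads with $b_v=\beta/(D+5)$. Their total mass for each customer is $\alpha$.

The instance has polynomial size, and $\Pr(X_u=\bot)<\beta$.

*Proof sketch of Theorem 2.* Say that each selection costs $\beta$. A sweep of private ads earns exactly its cost in expectation, and a broad ad earns slightly less. No sweep for a single customer makes a profit. In the NO case, few ads have two customers about whom the policy has learned much. It follows that no policy makes a noticeable profit.

In the YES case, the broad ads of the customers $Z\times[D]$ reach almost nobody else. Selecting them first nearly breaks even and makes the private ads more effective. Without pair ads, activating these customers would cost

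$$\alpha+\int_0^{1-\alpha}\frac{1-\alpha-t}{1-t}\,dt=1+\alpha\ln\alpha$$

per customer. This equals $1-1/e$ at $\alpha=1/e$.

Pair ads lower the cost further. We select a pair ad if both its customers are still inactive at a suitable moment, and otherwise postpone it to the end, when it is rarely needed. ∎

### 4.2 Bound for Separated Instances

**Definition 1.** For $\theta\in(0,1)$, an instance is *$\theta$-separated* if every ad $v$ either has a single customer or satisfies $c_{uv}\le\theta c_v$ for all $u$. We call these ads private and broad, respectively.

Omitting the pair ads gives the following result, also proved in Appendix A.

**Proposition 1.** *For every $\theta\in(0,1)$, Theorem 2 holds for $\theta$-separated instances with $0.63198$ replaced by $1-1/e+\epsilon$.*

As in Corollary 1, this rules out every constant ratio above $1-1/e$ on these instances.

## 5. Non-greedy Policies

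### 5.1 Bound for General Instances

One decision cannot be strongly correlated with many independent customers. We use this fact by dividing the variance $x_v(1-x_v)$ of the decision to select $v$ among the customers:

$$
\begin{aligned}
\text{maximize}\quad&\sum_vc_vx_v+\sum_uw_u\sum_{\{v,v'\}}b_{uv}b_{uv'}\min\{z_{uv},z_{uv'}\}\\
\text{subject to}\quad&\sum_vx_v\le k,\qquad \sum_uz_{uv}\le x_v(1-x_v)\ \ (v\in V),\qquad z\ge0.
\end{aligned}\tag{2}
$$

The inner sum runs over unordered pairs of distinct ads. This is a convex program of polynomial size.

**Theorem 3.** *For every $\epsilon\in(0,0.1)$, there is a polynomial-time policy $\pi\in\Pi_k$ with*

$$f_{\rm avg}(\pi)\ge(0.532-10\epsilon)\,\mathrm{OPT}-w_{\max}/\epsilon^3.$$

*Proof sketch.* We attach a martingale to each customer and apply Bessel's inequality to an optimal policy. This gives a solution of (2) with value at least $0.532\,\mathrm{OPT}$. Conversely, independent random sweeps attain the value of any solution while meeting the budget in expectation. The error terms come from enforcing the budget in every realization. ∎

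The full proof is in Appendix B. Customers of large weight can be handled by a policy that reacts to just one of them. This gives a guarantee with no assumption on the weights, proved in Appendix C.

**Theorem 4.** *There are an absolute constant $c_0>0$ and a polynomial-time policy in $\Pi_k$ that achieves ratio $1/2+c_0$ on every instance.*

### 5.2 Bound for Separated Instances

**Theorem 5.** *For every $\epsilon\in(0,0.1)$, there is a polynomial-time policy $\pi\in\Pi_k$ such that, on $\theta$-separated instances,*

$$f_{\rm avg}(\pi)\ge\left(1-1/e-2\theta^{1/3}-10\epsilon\right)\mathrm{OPT}-w_{\max}/\epsilon^3.$$

The proof is in Appendix D. Thus Proposition 1 is tight as $\theta$ and $w_{\max}/\mathrm{OPT}$ tend to zero. In this regime, private and broad ads alone cannot give hardness below $1-1/e$.

## 6. Related Work

**Comparison with Fujii and Sakaue (2019).** Their guarantees tend to $1-e^{-1/2}$ for greedy and to $1/2$ for sorting. To our knowledge, these were the best known for this problem, and no hardness result was known. We use their inactive paths throughout, and Example 1 is assembled from their star example.

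**Comparison with Chen et al. (2020).** They showed that adaptive greedy obtains a $1-1/e$ fraction of the non-adaptive optimum in every triggering model, and that this is tight for linear thresholds. Their example allows influenced vertices to be seeded. Theorem 1 removes the loss when only sources can be selected.

**Hardness of Influence Maximization and Adaptive Optimization.** Non-adaptive linear threshold influence maximization is APX-hard on acyclic graphs (Liu & Tao, 2026), whereas our non-adaptive problem is easy. Golovin and Krause (2011) proved strong hardness for pointwise modular objectives with general priors. Our prior is independent across customers. Drawing several neighbors of one center is a standard device in reductions from expansion problems (Raghavendra et al., 2012).

**Adaptivity Gaps.** Chen and Peng (2019) determined the gap for bipartite independent cascades, and de Azevedo and Hennebelle (2026) studied that model on general graphs. Appendix C uses two known ideas: running an optimal policy on simulated feedback (Gupta et al., 2017), and reacting only at the ends of blocks (Bhalgat et al., 2011).

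# Appendices

## A. Proofs for Hardness of Approximation

We use the instance of Section 4.1. All implicit constants are absolute. Note that $\beta\le1/D$, and we may assume $n_0\ge2$. With $p=1/4$, define

$$\rho=1-m+\alpha\ln(\alpha+m)+mp\ln\frac{\alpha+m}{\alpha+p}+\frac{11}{6}\left(mp^2+m^2(1-p)^2\right).\tag{A1}$$

Numerically, $\rho\approx0.98-0.3483969-0.0023419+0.0027042=0.6319654$. Set the budget to

$$k=\left\lfloor(\rho+D^{-1/4})Dn_0/\beta\right\rfloor.$$

Every ad has $c_v\le\beta$. For large $D$ there are $\alpha n(D+5)/\beta\ge k$ broad ads, since $n\ge2n_0$. Hence

$$\frac{D}{D+5}\,\beta k\le N\le\beta k,\qquad \frac{Dn_0}{2}\le\beta k\le Dn_0.\tag{A2}$$

For a private ad $v$, let $t_v$ be the mass of the earlier private ads of its customer. Then $b_v=\beta(1-t_v)$.

### A.1 Proof for the YES Case

**Lemma 1.** *In the YES case, $\mathsf{GAP}_k\le\rho+O(D^{-1/4})$.*

*Proof.* Let $U_0=Z\times[D]$ and $T_1=1-\alpha-p$. Ignoring the budget for now, use the following policy.

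1. Select every broad ad with a customer in $U_0$.
2. For each inactive $u\in U_0$, sweep its private ads with $t_v<T_1$.
3. Select each pair ad whose two customers are in $U_0$ and were inactive at the end of phase 2.
4. For each $u\in U_0$ inactive at the end of phase 3, sweep its remaining private ads. Then sweep, in a fixed order, its pair ads not selected in phase 3.

This activates every $u\in U_0$ with $X_u\ne\bot$. Charge $\beta$ per selection. In phase 4, charge each participating customer for its whole list up to $X_u$, even if another customer has already selected some of these ads. Let $F$ be the total charge. We bound each phase's contribution to $\mathbb EF/|U_0|$, up to $O(1/D)$.

*Phase 1.* The broad ads with a given center cost $\alpha(D+5)$ in total. For a center $z\notin Z$, at most a fraction $DW(z,Z)$ of them is selected. Since $\sum_{z\notin Z}W(z,Z)\le\eta n_0$, the charge is at most $\alpha(D+5)(1+D\eta)n_0$. The contribution is $\alpha$.

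*Phase 2.* A private ad costs $b_v/(1-t_v)$ and is reached with probability $1-\alpha-t_v$. The contribution is

$$\int_0^{T_1}\frac{1-\alpha-t}{1-t}\,dt=T_1+\alpha\ln(\alpha+p).$$

Whether $u\in U_0$ is now inactive depends only on $X_u$. This event has probability $p+O(\beta)$.

*Phase 3.* At most $11m|U_0|/(6\beta)$ pair ads have both customers in $U_0$. The contribution is $\frac{11}{6}mp^2$.

*Phase 4.* Let $\eta_u$ be the fraction of the pair ads of $u$ whose other customer, the *partner*, lies outside $U_0$. The vertex of a random partner is obtained by two random-walk steps. The average of $\eta_u$ over $U_0$ is therefore at most $2\eta$.

A remaining private ad $v$ is reached when $X_u$ is $v$, a later private ad, $\bot$, or a pair ad skipped in phase 3. This has probability $T-t_v+m(1-p)+O(\beta+\eta_u)$. These ads contribute

$$\int_{T_1}^{T}\frac{1-\alpha-mp-t}{1-t}\,dt=T-T_1+(\alpha+mp)\ln\frac{\alpha+m}{\alpha+p}.$$

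Suppose next that $X_u$ is a pair ad $v'$. An earlier pair ad $v$ is charged to $u$ only if phase 3 skipped both $v$ and $v'$. If their partners are distinct members of $U_0$, this has conditional probability $(1-p)^2+O(\beta)$. The other pairs $(v,v')$, including those with $v=v'$, form a fraction $O(\eta_u+1/D)$ of all pairs. The case $X_u=\bot$ adds $O(\beta)$. Since $u$ has $11m/(3\beta)$ pair ads, they contribute

$$\beta\cdot\frac{3\beta}{11}\cdot\frac12\left(\frac{11m}{3\beta}\right)^2(1-p)^2=\frac{11}{6}m^2(1-p)^2.$$

The contributions sum to (A1). Thus $\mathbb EF\le(\rho+O(1/D))|U_0|$.

It remains to enforce the budget. The private and pair ads of one customer cost $O(1)$ in total. Let $L_u$ count the other customers $u'$ for which $X_{u'}$ is a pair ad of $u$. Changing $X_u$ affects only the charges for the private and pair ads of $u$, and whether these $L_u$ customers take part in phase 4. So it changes $F$ by $O(1+L_u)$.

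The variable $L_u$ is a sum of independent indicators and has mean at most $m$. Efron–Stein gives $\mathrm{Var}\,F=O(|U_0|)$. Since $|U_0|\ge D$, Chebyshev's inequality gives $\Pr(F>\beta k)=O(D^{-1/2})$. Stopping after $k$ selections therefore yields value $(1-O(D^{-1/2}))|U_0|$. The lemma follows from $N\le\beta k$. ∎

### A.2 Proof for the NO Case

Define $\kappa_v$ by $\beta=c_v+(\kappa_v-1)b_v$. It equals $1/(1-t_v)$ for private ads, $8/3$ for pair ads, and $6$ for broad ads.

**Lemma 2.** *Take any list of distinct ads of one customer, and let $s_v$ be the mass preceding $v$ on the list. Then $\sum_v\kappa_vb_v(1-s_v)\ge\sum_vb_v$.*

*Proof.* If $v$ precedes $v'$, this pair contributes $-\kappa_{v'}b_vb_{v'}$ to the left side. That side is thus smallest when the list is sorted by increasing $\kappa_v$, as in the rule of Smith (1956). Since $1/(1-T)<8/3$, the private ads come first, then the pair ads, then the broad ads.

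In this order each private ad has $s_v\le t_v$, so it contributes at least $b_v$. Pair ads of total mass $r\le m$ contribute at least $\frac83r(1-T-r/2)\ge r$. Broad ads of total mass $r\le\alpha$ contribute at least $6r(\alpha-r/2)\ge r$. ∎

**Lemma 3.** *In the NO case, every $B\subseteq U$ with $|B|\le D^2n_0$ satisfies $\sum_vb_vj_v(j_v-1)\le10n_0$, where $j_v$ is the number of customers of $v$ in $B$.*

*Proof.* Let $Y$ be the projection of $B$ onto $[n]$. In a random tuple containing $(y,i)$, the vertex of each other customer has distribution $W^2(y,\cdot)$. Hence

$$\sum_vb_vj_v(j_v-1)\le D\sum_{(y,i)\in B}W^2(y,Y)\le D^2\sum_{z\in[n]}W(z,Y)^2.$$

Let $Y'=\{z:W(z,Y)\ge D^{-4}\}$. Since $\sum_zW(z,Y)=|Y|\le D^2n_0$, we have $|Y'|\le D^6n_0$ and

$$\sum_zW(z,Y)^2\le D^{-2}n_0+W(Y',Y).$$

Split $Y'$ and $Y$ into at most $3D^6$ and $3D^2$ parts, respectively, each of size at most $n_0/2$. Any two parts lie in a common set of size $n_0$. Therefore $W(Y',Y)\le9D^8\eta n_0=9D^{-2}n_0$. ∎

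**Lemma 4.** *In the NO case, $\mathsf{GAP}_k\ge1-O(1/D)$.*

*Proof.* Fix an optimal deterministic policy. Call a customer *explored* once the selected ads have mass at least $1/D$ for it. When $v$ is selected, each of its customers pays $\kappa_vb_v$ if already explored, and $b_v$ otherwise.

Condition on $X_{-u}$. The prefix of $P_u$ on which $s_{uv}<1/D$ has mass $\sigma\le2/D$. On this prefix, $u$ pays at least $(1-1/D)\sigma$ in expectation. On the rest of the path, Lemma 2 and $\kappa_v\le6$ give an expected payment of at least

$$\sum_v\kappa_vb_v\bigl(1-(s_{uv}-\sigma)\bigr)-\sigma\sum_v\kappa_vb_v\ \ge\ (1-12/D)(S_u-\sigma).$$

The expected total payment is thus at least $(1-12/D)\mathrm{OPT}$.

On the other hand, an ad with $j$ explored customers receives

$$\beta+(j-1)(\kappa_v-1)b_v\le\beta+5b_vj(j-1).$$

Since $\sum_ub_u(O)=c(O)\le Dn_0$, at most $D^2n_0$ customers are ever explored. By Lemma 3, the total payment is at most $\beta k+50n_0$ in every realization. Combining the two bounds with (A2) proves the lemma. ∎

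*Proof of Theorem 2.* Take $D$ large in Lemmas 1 and 4. We have $\rho<0.63198$, and (A2) gives $\mathrm{OPT}=\Omega(D)$. ∎

*Proof of Proposition 1.* Omit the pair ads, so that $m=0$. Take a rational $\alpha\ge1/3$ close to $1/e$. Adjust the constant in $1/\beta$ so that an integral number of broad ads per tuple gives mass $\alpha$. Private ads now have $\kappa_v\le1/\alpha\le3$, so they still precede broad ads in Lemma 2. All four lemmas hold with $\rho=1+\alpha\ln\alpha$, which is arbitrarily close to $1-1/e$. The instance is $\theta$-separated once $D\ge1/\theta$. ∎

## B. Proof for General Instances with Small Weights

### B.1 Proof for the Convex Program

Fix an optimal deterministic policy. Let $I_v$ be the indicator of $v\in O$, and let $x_v=\mathbb EI_v$. For a bounded function $g:[0,1]\to[-1,\infty)$ with integral zero, put

$$G(s)=\int_s^1g,\qquad Q(s)=\int_0^sg^2+\frac{G(s)^2}{1-s},$$

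where the fraction is $0$ at $s=1$.

**Lemma 5.** *For each $v$, there are pairwise orthogonal, mean-zero random variables $(M_{uv})_{u\in U}$ such that $\mathbb EM_{uv}^2\le\mathbb EQ(s_{uv})$ and, for every $t\in[0,1]$,*

$$x_v+t\,\mathbb E[I_vM_{uv}]\ \ge\ \mathbb E\left[\mathbf 1\{v\in P_u\}\bigl(1-s_{uv}+tG(s_{uv})\bigr)\right].\tag{A3}$$

*Proof.* Define a process $M_u$ as follows. While $u$ is inactive and the selected mass is $s$, its value is $G(s)/(1-s)$. If the next ad has mass $b$ and activates $u$, its value becomes the average of $g$ on $[s,s+b]$ and stays there.

This is a martingale starting at zero, because $G(s)=\int_s^{s+b}g+G(s+b)$. The variables $X_u$ remain independent given any history. So $M_uM_{u'}$ is also a martingale for $u\ne u'$. Let $M_{uv}$ be the value just before $v$ is selected, or the final value if $v$ is never selected. Optional stopping gives mean zero and orthogonality.

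Condition on $X_{-u}$. With probability $1-s_{uv}$, we have $M_{uv}=G(s_{uv})/(1-s_{uv})$. Otherwise, $M_{uv}$ is the average of $g$ on an interval of a partition of $[0,s_{uv}]$, and each interval occurs with probability equal to its length. Jensen's inequality gives the second-moment bound.

Finally, the left side of (A3) equals $\mathbb E[I_v(1+tM_{uv})]$, and $1+tM_{uv}\ge0$. Restricting to the event that $v$ is selected while $u$ is inactive gives the right side. ∎

We apply the lemma with $g(s)=2s-1$. Then $G(s)=s(1-s)$ and $Q(s)=s-s^2+s^3/3$. The function $Q$ is increasing and satisfies $Q(s)\le s$. Let

$$h(s)=G(s)-\tfrac14Q(s)=\tfrac34s(1-s)-\tfrac1{12}s^3.$$

**Lemma 6.** *For every measure-preserving map $\tau:[0,1]\to[0,1]$ and every $S\in[0,1]$,*

$$\int_0^S\bigl(1-s+\tau(s)h(s)\bigr)\,ds-\frac{Q(S)}4\int_S^1\tau(s)\,ds\ \ge\ 0.532\,S.$$

*Proof.* If $S\le1/2$, then $h\ge0$ on $[0,S]$. The left side is then at least $S-S^2/2-S(1-S)/4\ge5S/8$.

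If $S>1/2$, write the left side as

$$\frac S2+\frac{S(1-S)}2+\int_0^1\tau h-\int_S^1\tau(s)\left(h(s)+\frac{Q(S)}4\right)ds.$$

The last integral is at most $\int_S^1s(1-s)\,ds\le(1-S)^2/2\le S(1-S)/2$. It thus suffices to show $\int_0^1\tau h\ge0.032$.

We have $\int_0^1h=\frac5{48}$ and $\int_0^1h^2=\frac7{480}+\frac1{1008}$, so $h$ has variance less than $0.0048$. The map $\tau$ has mean $1/2$ and variance $1/12$. By Cauchy–Schwarz,

$$\int_0^1\tau h\ge\frac5{96}-\sqrt{0.0048/12}>0.032.\qquad∎$$

**Lemma 7.** *The optimal value of (2) is at least $0.532\,\mathrm{OPT}$.*

*Proof.* Let $z_{uv}=\mathbb E[I_vM_{uv}]^2/\mathbb EM_{uv}^2$, with $0/0=0$. Bessel's inequality gives $\sum_uz_{uv}\le\mathrm{Var}\,I_v=x_v(1-x_v)$, so $(x,z)$ is feasible. The AM–GM inequality gives $\mathbb E[I_vM_{uv}]\le z_{uv}+\frac14\mathbb EQ(s_{uv})$.

Fix $u$ and drop it from the subscripts. Order the ads by decreasing $z_v$, and let $t_v$ now denote the mass preceding $v$ in this order. The contribution of $u$ to (2) is $w_u\sum_vb_v(x_v+t_vz_v)$. By (A3) with $t=t_v$,

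$$\sum_vb_v(x_v+t_vz_v)\ \ge\ \mathbb E\left[\sum_{v\in P}b_v\bigl(1-s_v+t_vh(s_v)\bigr)-\frac{Q(S)}4\sum_{v\notin P}b_vt_v\right].\tag{A4}$$

For a fixed path $P$, lay out intervals of lengths $b_v$ in $[0,1]$. Place the ads of $P$ first and in order, then the other ads, and then the mass of $\bot$. Let $\tau$ translate the interval of $v$ onto $[t_v,t_v+b_v)$ and fix the interval of $\bot$. This map preserves measure.

Since $h\le3/16$ and $h'\le3/4$, the function $r\mapsto1-(s_v+r)+(t_v+r)h(s_v+r)$ is decreasing on $[0,b_v]$. Also, $\tau\ge t_v$ on the interval of $v$. The bracket in (A4) is therefore at least the left side in Lemma 6, and hence at least $0.532S$. Summing over $u$ with weights $w_u$ proves the lemma. ∎

### B.2 Proof for Rounding

A *plan* consists of a vector $x\in[0,1]^V$ and an independent random list of ads for each customer. Customer $u$ *requests* the ads on its list up to and including $X_u$, or the whole list if $X_u$ is not on it. Let $a_{uv}$ and $r_{uv}$ be the probabilities that $u$ lists and requests $v$, respectively. We require $\sum_ur_{uv}\le x_v$.

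Each ad also has an independent coin that may request it. Its bias is chosen so that $v$ is requested by someone with probability exactly $x_v$. If $x_v=1$, the bias is $1$.

A policy can select exactly the requested set $O$ by processing the lists in turn. The *value* of the plan is the value of this policy. By independence,

$$\Pr(v\notin O\mid X_u=v)=(1-a_{uv})\,\frac{1-x_v}{1-r_{uv}},\tag{A5}$$

which we read as $0$ if $x_v=1$.

**Lemma 8.** *Suppose a plan with explicitly given list distributions has value $F$ and satisfies $\sum_vx_v\le(1-3\epsilon)k$. It can be converted in polynomial time into a policy in $\Pi_k$ of value at least $(1-6\epsilon)F-w_{\max}/\epsilon^3$.*

*Proof.* Truncate every list to length $\ell=\lfloor\epsilon^3k\rfloor$, and reset the coins so that $x$ is unchanged. As $r_{uv}$ does not increase, (A5) grows by at most the decrease in $a_{uv}$. The loss for $u$ is thus at most $w_u$ times the probability that $X_u$ was listed beyond position $\ell$. In that event, $u$ made more than $\ell$ requests. By Markov's inequality, the total loss is at most

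$$w_{\max}\sum_{u,v}r_{uv}/(\ell+1)\le w_{\max}/\epsilon^3.$$

If $\ell=0$, the remaining value is $\sum_vc_vx_v\le N$, and sorting suffices. Suppose $\ell\ge1$. The customers and coins are independent requesters, each making at most $\ell$ requests. Efron–Stein gives $\mathrm{Var}\,|O|\le2\ell k$. Chebyshev's inequality then gives $\Pr(|O|>k-2\ell)\le2\epsilon$.

Stop the policy after $k$ selections. Condition on $X_u=v$, and consider a requester $j$ of $v$. If $|O|>k$, the requesters other than $u$ and $j$ request more than $k-2\ell$ distinct ads. This event is independent of $u$ and $j$, and has probability at most $2\epsilon$. A union bound over $j$ gives

$$\Pr(v\in O,\ |O|>k\mid X_u=v)\le2\epsilon(a_{uv}+2x_v)\le6\epsilon\Pr(v\in O\mid X_u=v).$$

The last step uses $\Pr(v\in O\mid X_u=v)\ge\max\{a_{uv},x_v\}$, which follows from (A5). So stopping loses at most a $6\epsilon$ fraction of the value. ∎

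*Proof of Theorem 3.* Solve (2) with budget $(1-3\epsilon)k$, to relative accuracy $\epsilon$. Scaling the solution of Lemma 7 shows that the resulting $(x,z)$ has value at least $0.532(1-4\epsilon)\mathrm{OPT}$.

Let $a_{uv}=z_{uv}/(1-x_v)$, with $a_{uv}=0$ if $x_v=1$. Customer $u$ draws a uniform threshold in $[0,1]$. It lists the ads whose $a_{uv}$ exceeds the threshold, in decreasing order of $a_{uv}$. If $t'_{uv}$ is the mass preceding $v$ in this order, then $r_{uv}=a_{uv}(1-t'_{uv})$. Since $\sum_ua_{uv}\le x_v$, this is a plan. By (A5),

$$\Pr(v\in O\mid X_u=v)\ge x_v+(1-x_v)(a_{uv}-r_{uv})=x_v+z_{uv}t'_{uv}.$$

For any order, $\sum_vb_{uv}z_{uv}t'_{uv}\ge\sum_{\{v,v'\}}b_{uv}b_{uv'}\min\{z_{uv},z_{uv'}\}$. The plan therefore has at least the value of $(x,z)$. Apply Lemma 8. ∎

## C. Proof for Arbitrary Weights

A *one-customer policy* is a policy in $\Pi_k$ that uses feedback about only one fixed customer.

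**Lemma 9.** *For every fixed $\epsilon>0$, we can find in polynomial time a one-customer policy whose value is within $5\epsilon N$ of the best such policy.*

*Proof.* Enumerate the customer $u$, and put $c'_v=c_v-c_{uv}$. The value of a policy for $u$ is $w_u\Pr(X_u\in O)+\mathbb Ec'(O)$. An optimal one follows a list. If $u$ is activated at step $i$, it fills the remaining budget with the best remaining ads under $c'$. Let $R_i$ be the value of this fill, so that $N\ge R_0\ge R_1\ge\cdots\ge0$.

Cut the list into $q\le1/\epsilon+1$ blocks, ending each block as soon as its mass reaches $\epsilon$. React to the activation only at the end of its block. In a block $(i,i']$, this causes a delay with probability less than $\epsilon$, and the delay loses at most $R_i-R_{i'}$. The total loss is at most $\epsilon N$.

A block policy consists of disjoint blocks $B_1,\dots,B_q$ and fills $F_1,\dots,F_q$. Each $F_j$ is disjoint from $B_1\cup\dots\cup B_j$, and together they contain at most $k$ ads. With $a_j=b_u(B_j)$, the value is

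$$\sum_j\left[w_ub_u(B_j)+\Bigl(1-\sum_{i<j}a_i\Bigr)c'(B_j)+a_jc'(F_j)\right].$$

In the coefficients $a_j$, round every $b_{uv}$ down to a multiple of $\epsilon/(q|V|)$. This changes the value of any block policy by at most $2\epsilon N$.

Enumerate the rounded $a_j$. The objective is then additive over ads, and each ad has a constant number of possible membership patterns. A dynamic program that tracks the cardinalities and rounded masses finds the optimum in polynomial time. ∎

*Proof of Theorem 4.* Let $\mu=10^{-15}$, and call $u$ *heavy* if $w_u>\mu N$. Let $c_0$ be a sufficiently small constant and $\zeta=\sqrt{c_0}$. We compute three policies:

1. the best non-adaptive policy;
2. the policy of Theorem 3 with $\epsilon=10^{-4}$ and all heavy weights set to zero;
3. the policy of Lemma 9 with $\epsilon=\zeta/10$.

Each construction supplies a computable lower bound on its value, and we use the policy with the largest bound.

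Fix an optimal deterministic policy, and let $F_H$ be its expected value from heavy customers. If $N\ge(1/2+c_0)\mathrm{OPT}$, the first policy suffices. If $F_H\le0.01\,\mathrm{OPT}$, the second has value at least $(0.531\cdot0.99-0.001)\mathrm{OPT}>0.52\,\mathrm{OPT}$.

Assume neither condition holds. We show that some one-customer policy has value above $N+\zeta\,\mathrm{OPT}$. Since $N\ge\mathrm{OPT}/2$, the third policy then suffices. Define

$$C_u=S_u-\mathbb E[b_u(O)\mid X_{-u}],\qquad Y=N-c(O),\qquad K=\{u\text{ heavy}:S_u\ge1/2\}.$$

By (1), $C_u\le S_u^2/2$ and $\mathbb Ec(O)\ge\mathrm{OPT}/2$. So $0\le Y\le N$ and $\mathbb EY\le c_0\mathrm{OPT}$.

We have $\sum_uw_u\mathbb EC_u\ge\mathrm{OPT}-N\ge(1/2-c_0)\mathrm{OPT}$. Customers that are not heavy contribute at most $(\mathrm{OPT}-F_H)/2$ to this sum. Heavy customers outside $K$ contribute at most $F_H/4$. Hence

$$\mathbb E\sum_{u\in K}w_uC_u\ge(0.0025-c_0)\mathrm{OPT}.\tag{A6}$$

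Fix $u$ and a value of $X_{-u}$. Run the optimal policy with real feedback about $u$ and with simulated feedback from this fixed value. This is a one-customer policy of value $N+w_uC_u-\mathbb E[Y\mid X_{-u}]$. Suppose all these values are at most $N+\zeta\,\mathrm{OPT}$. Since $X_{-u}$ determines whether $u\in K$,

$$\mathbb E\sum_{u\in K}w_uC_u\le\zeta\,\mathrm{OPT}\cdot\mathbb E|K|+\mathbb E[Y|K|].\tag{A7}$$

Here $\mathbb E|K|\le2\,\mathrm{OPT}/(\mu N)\le4/\mu$. Since $c(O)\le N$, at most $1/(\mu\zeta)$ heavy customers have $b_u(O)\ge\zeta$. If $u\in K$ and $b_u(O)<\zeta$, then $u$ was activated within a prefix of $P_u$ of mass less than $\zeta$. Given $X_{-u}$, this has probability at most $\zeta$. Therefore

$$\mathbb E[Y|K|]\le\frac{\mathbb EY}{\mu\zeta}+N\zeta\,\mathbb E|K|\le\frac{5\zeta}{\mu}\mathrm{OPT}.$$

The right side of (A7) is thus at most $9\zeta\,\mathrm{OPT}/\mu$. For small $c_0$, this contradicts (A6). ∎

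## D. Proof for Separated Instances

*Proof of Theorem 5.* Consider plans in which customers list only private ads, and only broad ads are requested by coins. Such a plan has value

$$\sum_{v\text{ broad}}c_vx_v+\sum_uw_u\,\mathbb E[\text{mass of the list of }u].$$

Replace a list of length $j$ by the customer's $j$ most likely private ads, in decreasing order. This does not decrease any prefix mass, so it neither lowers the value nor raises the expected number of requests. We can therefore optimize over these plans by a linear program, with one variable for each broad ad and each such prefix.

By scaling and Lemma 8, it suffices to exhibit a plan with $\sum_vx_v\le k$ and value at least $(1-1/e-2\theta^{1/3})\mathrm{OPT}$. We derive it from an optimal deterministic policy.

*Private ads.* For each $u$, draw an independent copy of $P_u$. For a private ad $v$ of $u$ on this path, let $t_v$ be the private mass preceding it. The quantity

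$$\frac{1-s_{uv}}{1-t_v}=1-\frac{s_{uv}-t_v}{1-t_v}$$

is non-increasing along the path. List the prefix of these ads on which it exceeds a uniform threshold. Given the path, $v$ is requested with probability $1-s_{uv}$. So the plan requests $v$ no more often than the optimal policy selects it.

Write $S=S_u$, and let $A$ be the broad mass on the path. The expected private mass left off the list is at most

$$\sum_v\frac{Ab_{uv}}{1-t_v}\le A\ln\frac1{1-S+A}\le A\ln\frac SA\le\frac Se.$$

The second inequality is equivalent to $(1-S)(S-A)\ge0$, and the loss is zero if $A=0$. The total loss on private ads is at most $\mathrm{OPT}/e$.

*Broad ads.* Let $x_v$ be the probability that the optimal policy selects $v$. That policy earns $\sum_uc_{uv}\Pr(v\in P_u)$ from $v$, while the plan earns $c_vx_v$.

Put $\zeta=\theta^{1/3}$, and apply Lemma 5 with $g(s)=\zeta^{-1}\mathbf 1\{s>1-\zeta\}-1$. Then $G\ge0$ and $Q(s)\le s/\zeta$, and $G(s)=s$ for $s\le1-\zeta$. With $t=1$, (A3) gives

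$$\Pr(v\in P_u)-x_v\le\mathbb E[I_vM_{uv}]+\Pr(v\in P_u,\ s_{uv}>1-\zeta).$$

Multiply by $c_{uv}$ and sum over customers and broad ads. The ads of $P_u$ with $s_{uv}>1-\zeta$ have mass at most $\max\{0,S_u-1+\zeta\}\le\zeta S_u$. So the second terms sum to at most $\zeta\,\mathrm{OPT}$.

By orthogonality, Cauchy–Schwarz and $c_{uv}\le\theta c_v$, the first terms sum to at most

$$\sum_{v\text{ broad}}\sqrt{x_v}\left(\frac1\zeta\sum_uc_{uv}^2\,\mathbb ES_u\right)^{1/2}\le\left(\sum_vc_vx_v\right)^{1/2}\left(\frac\theta\zeta\sum_{u,v}c_{uv}\,\mathbb ES_u\right)^{1/2}\le\sqrt{\theta/\zeta}\ \mathrm{OPT}.$$

The total loss on broad ads is thus at most $2\theta^{1/3}\mathrm{OPT}$, which completes the proof. ∎
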